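\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{problem}{Problem}
\newtheorem{definition}{Definition}

\title{Intersection Safety and Job-shop Scheduling:\\ A Short Proof for First-order Vehicles\\ and a Second-order Counterexample}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The main theorem of Ahn and Del Vecchio (2016) says that vehicles on fixed paths can cross several conflict areas without collision exactly when a certain job-shop scheduling problem is feasible. We show that this is false for the general dynamics for which it is stated: it fails for four double integrators and two conflict areas. We give a short proof when every vehicle either has first-order, possibly nonlinear, dynamics or has at most one area to cross. The proof uses a single device, which is to switch from one input to another where their trajectories meet. It needs neither order preservation nor continuous dependence on the input. The same proof gives a corrected theorem for dynamics of any order, in which a schedule specifies entry states as well as entry times. We assume throughout that vehicles move strictly forward and without bound, that the areas on a route do not overlap, and that the extrema defining the scheduling parameters are attained.
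\end{abstract}

\section{Introduction}

Many serious road crashes happen at intersections. One way to prevent them is a supervisor that leaves the drivers in control for as long as a collision remains avoidable. Such a supervisor must repeatedly solve the \emph{verification problem}: does some input keep the vehicles apart from now on?

Colombo and Del Vecchio \cite{CD12,CD15} turned this question into a scheduling problem when all paths share one conflict area. Ahn and Del Vecchio \cite{AD16} allowed many conflict areas, treating vehicles as jobs and areas as machines. Their main result \cite[Theorem~1]{AD16} is that verification is equivalent to a job-shop scheduling problem for general order-preserving dynamics. For single integrators they then pass to a mixed-integer linear program \cite[Theorem~2]{AD16}. The sequel \cite[Theorem~1]{AD18} restates the equivalence for second-order vehicles and refers to \cite{AD16} for its proof. We know of no other proof and of no earlier counterexample.

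In this paper, we first have to say that the equivalence cannot be proved in its stated generality, because it is false for double integrators (Theorem~\ref{thm:counter}). The delicate step is to build a safe input from a schedule. In \cite[Lemma~1]{AD16}, an induction based on connectedness of the input space is followed by the assertion that one input attains all the earliest exit times of a vehicle. Each exit time is attained by some input, but there need not be a common one.

Under the standing assumptions of Section~\ref{sec:system} (forward motion, non-overlapping areas, attained extrema), we prove three positive results.
\begin{itemize}
\item The equivalence holds, with the scheduling problem unchanged, if each vehicle is first-order or has at most one area to cross (Theorem~\ref{thm:main}). This includes the single-integrator model on which the supervisor of \cite{AD16} runs.
\item It holds for dynamics of any order if entry states are added to the schedule (Theorem~\ref{thm:state}).
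\item For single integrators, the mixed-integer linear program of \cite{AD16} is exact (Theorem~\ref{thm:milp}).
\end{itemize}
Our proof of Theorem~\ref{thm:main} does not search the input space. The definitions of the scheduling problem already supply finitely many inputs, and we splice these. Connectedness of the input space, continuous dependence on the input, and order preservation all drop out. For Theorem~\ref{thm:milp}, drawing a polygonal line replaces the contrapositive argument through a relaxed program in \cite{AD16}.

The easy direction, which reads a schedule off a safe input, is that of \cite{AD16}. Concatenation of inputs is a standard tool of control theory. The ideas of cutting paths at the ends of collision zones, bounding the traversal time of each piece, and carrying the speeds at the cuts as variables appear in the work of Peng and Akella on robot coordination \cite{PA05}. Theorems~\ref{thm:state} and~\ref{thm:milp} apply these ideas to the present problem.

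Section~\ref{sec:system} sets up the model, and Section~\ref{sec:problem} states the verification problem. Section~\ref{sec:solution} contains the three equivalence proofs, Section~\ref{sec:counter} the counterexample, and Section~\ref{sec:conclusions} the conclusions.

\section{System Definition}\label{sec:system}

Vehicle $j\in\{1,\dots,n\}$ has state $x_j\in X_j$ and position $y_j\in\mathbb{R}$ along its path, with
\begin{equation}\label{eq:dyn}
\dot x_j=f_j(x_j,u_j),\qquad y_j=h_j(x_j).
\end{equation}
An \emph{input} is a measurable function $u:[0,\infty)\to U_j$. The initial state is given, and each input produces a unique trajectory $x_j(t,u)$, with position $y_j(t,u)$. We call vehicle $j$ \emph{first-order} if its position determines its state, that is, if $h_j$ is injective.

Suppose that $x_j(s,u)=x_j(s,v)$. To \emph{switch from $u$ to $v$ at time $s$} is to apply $u$ before $s$ and $v$ from $s$ on. By uniqueness, the resulting trajectory is that of $u$ on $[0,s]$ and that of $v$ on $[s,\infty)$. A first-order vehicle can therefore switch whenever the two positions agree.

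An \emph{operation} is a pair $(i,j)$ such that conflict area $i$ lies on the path of vehicle $j$, where it occupies a nonempty interval $(\alpha_{ij},\beta_{ij})$. There are finitely many operations. We write $(i,j)\to(i',j)$ if $i'$ is the next area after $i$ on this path, and $(i,j)\leftrightarrow(i,j')$ if two different vehicles use area $i$. The second relation is symmetric.

The following assumptions are in force throughout.
\begin{enumerate}
\item[(A1)] For every input $u$, the function $y_j(\cdot,u)$ is continuous, strictly increasing, and unbounded.
\item[(A2)] If $(i,j)\to(i',j)$, then $\beta_{ij}\le\alpha_{i'j}$.
\item[(A3)] The minima and maxima over inputs in Section~\ref{sec:solution} are attained whenever they are taken over nonempty sets.
\end{enumerate}
These make explicit what \cite{AD16} uses tacitly: it treats crossing times as well-defined numbers, lets a job visit its machines one after another, and defines its parameters by minima and maxima.

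As in \cite{AD18}, we discard completed operations, those with $\beta_{ij}\le y_j(0)$. If vehicle $j$ starts inside area $i$, we replace $\alpha_{ij}$ by $y_j(0)$. This has no effect on collisions at positive times, and a collision at time $0$ would persist for a short while. Thus every initial state is covered, and $y_j(0)\le\alpha_{ij}$ for all operations.

\section{Problem Statement}\label{sec:problem}

A joint input $\mathbf{u}=(u_1,\dots,u_n)$ is \emph{safe} if no two vehicles are ever inside the same conflict area at the same time.

\begin{problem}[Verification]\label{pr:ver}
Decide whether a safe input exists from the given initial state.
\end{problem}

Let $a_{ij}(u)$ and $b_{ij}(u)$ be the times at which $y_j(\cdot,u)$ equals $\alpha_{ij}$ and $\beta_{ij}$. Vehicle $j$ is inside area $i$ exactly during the nonempty interval $(a_{ij}(u),b_{ij}(u))$. Hence $\mathbf{u}$ is safe if and only if
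\begin{equation}\label{eq:safe}
a_{ij}(u_j)\le a_{ij'}(u_{j'})\ \Rightarrow\ b_{ij}(u_j)\le a_{ij'}(u_{j'})
\qquad\text{for all }(i,j)\leftrightarrow(i,j').
\end{equation}

We call two problems \emph{equivalent} if they have the same answer on each instance. Equivalence is phrased in \cite{AD16} in terms of polynomial-time reductions, but the reduction there is the identity, and equality of the answers is what the proof asserts and the supervisor needs. Our counterexample concerns this equality.

\section{Problem Solution}\label{sec:solution}

\subsection{Job-shop scheduling}

We restate Definitions~1 and~2 and Problem~4 of \cite{AD16}, with $\min\emptyset=\infty$ and $\max\emptyset=-\infty$.

\begin{definition}\label{def:RDP}
Let $\mathbf{T}=(T_{ij})$ assign a time to each operation. An input $u$ of vehicle $j$ is \emph{on time} for $(i,j)$ if $a_{ij}(u)=T_{ij}$. We call $\mathbf{T}$ a \emph{schedule} if for each operation some input is on time.
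\begin{itemize}
\item The \emph{release time} $R_{ij}$ and the \emph{deadline} $D_{ij}$ are the minimum and the maximum of $a_{ij}(u)$ over the inputs that are on time for the predecessor of $(i,j)$, or over all inputs if there is no predecessor.
\item The \emph{process time} $P_{ij}$ is the minimum of $b_{ij}(u)$ over the inputs that are on time for $(i,j)$ and also for its successor, if there is one.
\end{itemize}
\end{definition}

\begin{problem}[Job-shop scheduling]\label{pr:job}
Decide whether there is a schedule $\mathbf{T}$ with
\begin{align}
&R_{ij}\le T_{ij}\le D_{ij} &&\text{for all }(i,j),\label{eq:window}\\
&T_{ij}\le T_{ij'}\ \Rightarrow\ P_{ij}\le T_{ij'} &&\text{for all }(i,j)\leftrightarrow(i,j').\label{eq:disj}
\end{align}
\end{problem}

\begin{theorem}\label{thm:main}
Assume (A1)--(A3). If each vehicle is first-order or has at most one operation, then Problems~\ref{pr:ver} and~\ref{pr:job} are equivalent.
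\end{theorem}

\begin{proof}
Given a safe $\mathbf{u}$, put $T_{ij}=a_{ij}(u_j)$. Then $u_j$ is on time for all operations of vehicle $j$, so \eqref{eq:window} holds and $P_{ij}\le b_{ij}(u_j)$. Now \eqref{eq:safe} gives \eqref{eq:disj}.

Conversely, let a schedule satisfy \eqref{eq:window} and \eqref{eq:disj}. We first check that each $P_{ij}$ is finite. For a last operation, this holds by the definition of a schedule. If $(i,j)\to(i',j)$, then vehicle $j$ is first-order. Let $r$ and $d$ be inputs attaining $R_{i'j}$ and $D_{i'j}$, and let $w$ be on time for $(i',j)$. Both $r$ and $d$ are on time for $(i,j)$, so $T_{ij}<R_{i'j}\le T_{i'j}$. The product
\[
\bigl(y_j(t,r)-y_j(t,w)\bigr)\bigl(y_j(t,w)-y_j(t,d)\bigr)
\]
is minus a square at $t=T_{ij}$, and both factors are nonnegative at $t=T_{i'j}$ by \eqref{eq:window}. So the trajectory of $w$ meets that of $r$ or $d$ at some time in $[T_{ij},T_{i'j}]$. Switching from that input to $w$ there gives an input that is on time for both operations.

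Now let $u^{ij}$ attain $P_{ij}$. Vehicle $j$ starts with the input of its first operation and, for each $(i,j)\to(i',j)$, switches from $u^{ij}$ to $u^{i'j}$ at time $T_{i'j}$. It can do so because both inputs put it at $\alpha_{i'j}$ at that time. By (A2), $P_{ij}\le T_{i'j}$, so the vehicle follows the trajectory of $u^{ij}$ throughout $[T_{ij},P_{ij}]$, as it also does for its last operation. It thus enters each area $i$ at $T_{ij}$ and leaves at $P_{ij}$, and \eqref{eq:disj} is exactly \eqref{eq:safe}. Vehicles without operations may use any input.
\end{proof}

The wording of \cite{AD16} admits two other readings of ``schedule'', and neither changes our conclusions. One could require a single input per vehicle to be on time for all its operations. The schedules constructed above and in Section~\ref{sec:counter} have this property. One could instead allow every nonnegative vector $\mathbf{T}$. In \cite{AD16}, $U_j$ is an interval and position depends continuously on the input, and then \eqref{eq:window} forces $\mathbf{T}$ to be a schedule in our sense. Indeed, if $r$ and $d$ attain $R_{ij}$ and $D_{ij}$, then $y_j(T_{ij},d)\le\alpha_{ij}\le y_j(T_{ij},r)$, so some convex combination of them is on time for $(i,j)$.

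\subsection{Scheduling with entry states}

For dynamics of higher order, inputs that agree in position need not agree in state, and the switch may be impossible. The remedy is to put the state into the schedule.

\begin{definition}
An \emph{extended schedule} consists of a time $T_{ij}\ge0$ for each operation and a state $\xi_{ij}\in X_j$ for each operation that has a predecessor. Define $\hat P_{ij}$ like $P_{ij}$, except that being on time for an operation $(i,j)$ that has a predecessor now also requires $x_j(T_{ij},u)=\xi_{ij}$.
\end{definition}

\begin{problem}[Scheduling with entry states]\label{pr:state}
Decide whether there is an extended schedule for which every $\hat P_{ij}$ is finite and \eqref{eq:disj} holds with $\hat P_{ij}$ in place of $P_{ij}$.
\end{problem}

\begin{theorem}\label{thm:state}
For any dynamics \eqref{eq:dyn} satisfying (A1)--(A3), Problems~\ref{pr:ver} and~\ref{pr:state} are equivalent.
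\end{theorem}

\begin{proof}
Given a safe $\mathbf{u}$, put $T_{ij}=a_{ij}(u_j)$ and $\xi_{ij}=x_j(T_{ij},u_j)$. Then $\hat P_{ij}\le b_{ij}(u_j)<\infty$, and \eqref{eq:safe} gives the remaining constraint.

Conversely, let $u^{ij}$ attain $\hat P_{ij}$. For $(i,j)\to(i',j)$, both $u^{ij}$ and $u^{i'j}$ produce the state $\xi_{i'j}$ at time $T_{i'j}$, so we switch from the first to the second at that time. By (A2), the vehicle has already left area $i$. It therefore enters each area $i$ at $T_{ij}$ and leaves at $\hat P_{ij}$, which gives \eqref{eq:safe}.
\end{proof}

For a first-order vehicle, the only usable choice is $\xi_{ij}=h_j^{-1}(\alpha_{ij})$, and then $\hat P_{ij}=P_{ij}$. For a second-order vehicle, the correction adds one real variable, the entry speed, for each operation after the first.

\subsection{Mixed-integer programming}

Consider single integrators $\dot y_j=u_j\in[u_{j,\min},u_{j,\max}]$ with $u_{j,\min}>0$. They satisfy (A1). The possible times for covering a distance $\ell\ge0$ form the interval
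\[
I_j(\ell)=[\ell/u_{j,\max},\ \ell/u_{j,\min}].
\]
These intervals are compact, and the times for successive pieces of a path can be chosen independently, so (A3) holds as well. Fix $M\ge\max_{(i,j)}(\beta_{ij}-y_j(0))/u_{j,\min}$. The following is Problem~5 of \cite{AD16}.

\begin{problem}[Mixed-integer linear program]\label{pr:milp}
Decide whether there are real $T_{ij},p_{ij}$ and binary $k_{ijj'}$ such that
\begin{enumerate}
\item[A.] $T_{ij}\in I_j(\alpha_{ij}-y_j(0))$ for each first operation;
\item[B.] $T_{i'j}-T_{ij}-p_{ij}\in I_j(\alpha_{i'j}-\beta_{ij})$ for each $(i,j)\to(i',j)$;
\item[C.] $p_{ij}\in I_j(\beta_{ij}-\alpha_{ij})$ for each operation, with $p_{ij}$ the left endpoint for a last operation;
\item[D.] $T_{ij}+p_{ij}\le T_{ij'}+M(1-k_{ijj'})$ and $k_{ijj'}+k_{ij'j}=1$ for each $(i,j)\leftrightarrow(i,j')$.
\end{enumerate}
\end{problem}

\begin{theorem}\label{thm:milp}
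For single integrators with $u_{j,\min}>0$, and under (A2), Problems~\ref{pr:ver}, \ref{pr:job}, and~\ref{pr:milp} are equivalent.
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:main}, it suffices to compare Problems~\ref{pr:ver} and~\ref{pr:milp}. A safe input stays safe if each vehicle crosses its last area at full speed. After this change, let $T_{ij}$ and $T_{ij}+p_{ij}$ be the entry and exit times, and let $k_{ijj'}=1$ exactly when $j$ enters area $i$ before $j'$. The speed bounds give A--C. Constraint D follows from \eqref{eq:safe} and $T_{ij}+p_{ij}\le M$.

Conversely, join $(0,y_j(0))$ and the points $(T_{ij},\alpha_{ij})$, $(T_{ij}+p_{ij},\beta_{ij})$ by line segments in route order, and then continue at full speed. By A--C, this is the graph of a trajectory of vehicle $j$. By D, no two vehicles occupy an area together.
\end{proof}

\section{Counterexample}\label{sec:counter}

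A second-order vehicle that leaves one area early and enters the next one late cannot be fast when it enters. Problem~\ref{pr:job} misses this, because it computes the two exit times from different inputs.

\begin{theorem}\label{thm:counter}
There is an instance with four identical double integrators and two conflict areas, satisfying (A1)--(A3) and the hypotheses of \cite{AD16}, in which Problem~\ref{pr:job} is feasible but no safe input exists. Only one of its vehicles has more than one operation.
\end{theorem}

\begin{proof}
Let $\ddot y_j=u_j\in[0,8]$, $y_j(0)=0$, and $\dot y_j(0)=10$ for all $j$. The state $(y_j,\dot y_j)$ depends continuously and monotonically on the input, as \cite{AD16} requires, and (A1) holds. By the Arzel\`a--Ascoli theorem, the state trajectories form a compact set under locally uniform convergence. Crossing times are continuous on this set, so (A3) holds. Since $10t\le y_j(t)\le10t+4t^2$, every input gives
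\begin{equation}\label{eq:range}
y_j(1)\in[10,14],\qquad y_j(2)\in[20,36],\qquad y_j(3)\in[30,66].
\end{equation}
The table lists the operations, which satisfy (A2), together with a schedule and a constant input that is on time for each operation.
\[
\begin{array}{c|c|c|c|c}
\text{vehicle }j&\text{area }i&(\alpha_{ij},\beta_{ij})&T_{ij}&\text{input}\\ \hline
1&1&(5,11)&\sqrt{30}-5&2\\
1&2&(24,46)&2&2\\
2&1&(10,15)&1&0\\
3&2&(14,36)&1&8\\
4&2&(30,67)&3&0
\end{array}
\]

\emph{The schedule is feasible.} Each vehicle has one input that is on time for all its operations, so \eqref{eq:window} holds. We have $T_{11}<T_{12}$ and $T_{23}<T_{21}<T_{24}$, so \eqref{eq:disj} amounts to
\[
P_{11}\le1,\qquad P_{23}\le2,\qquad P_{21}\le3.
\]
The trajectories $y_1=10t+t^2$ and $y_3=10t+4t^2$ from the table give the first two inequalities. For the third, let vehicle 1 apply input $0$ until time $1$ and input $8$ afterwards. Then $y_1(t)=10t+4(t-1)^2$ for $t\ge1$, so $y_1(2)=24$ and $y_1(3)=46$.

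\emph{No input is safe.} By \eqref{eq:range}, the following hold whatever the inputs are.
\begin{itemize}
\item Vehicle 2 is in area 1 just after time $1$. Since $y_1(1)>5$, safety requires $y_1(1)\ge11$.
\item Vehicle 3 is in area 2 just before time $2$. Since $y_1(2)<46$, safety requires $y_1(2)\le24$.
\item Vehicle 4 is in area 2 just after time $3$. Since $y_1(3)>24$, safety requires $y_1(3)\ge46$.
\end{itemize}
A safe input would therefore give the contradiction
\[
9\le y_1(1)-2y_1(2)+y_1(3)=\int_1^3\bigl(1-|t-2|\bigr)\,u_1(t)\,dt\le8.\qedhere
\]
\end{proof}

The failure persists with brakes and speed limits, as in the model of \cite{AD18}. Take $u_j\in[-2,6]$, saturate the speed at $1$ and $30$, and replace the five intervals by $(5,10)$, $(20,37)$, $(9,14)$, $(13,32)$, and $(21,58)$. The speed limits are not reached by time $3$, and the ranges in \eqref{eq:range} become $[9,13]$, $[16,32]$, and $[21,57]$. With every input lowered by $2$ and with $T_{11}=1/2$, the same argument shows that the schedule is feasible, whereas safety would require $10-2\cdot20+37\le6$.

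\section{Conclusions}\label{sec:conclusions}

Under (A1)--(A3), a feasible schedule for first-order vehicles becomes a safe input by splicing the inputs that define its process times. This gives a short proof of the equivalence on which the single-integrator supervisor of \cite{AD16} rests. For dynamics of higher order, the first paragraph of the proof of Theorem~\ref{thm:main} still applies, so infeasibility of Problem~\ref{pr:job} shows that a collision is unavoidable. Feasibility, however, no longer certifies safety. Adding entry states restores exactness, although we make no claim that the resulting problem can be solved in real time.

\end{document}
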